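\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Qrob}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\wadd}{\mathsf{WADD}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{A Sharp Memory Threshold for Quickest Detection of an\\ Unknown Gaussian Shift with Sampling Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quickest detection of a change from $\cN(0,1)$ to $\cN(\theta,1)$ is considered, with $\theta\in[\delta,1]$ unknown. The false alarm rate is at most $\alpha$, and the expected number of samples taken before a false alarm is at most a fraction $\beta$ of the expected run length. The risk of a policy is the largest value over $\theta$ of its Lorden delay multiplied by $\theta^2/2$. All results are asymptotic, as $\alpha,\beta,\delta\to0$ with $\log(1/(\beta\delta))=o(|\log\alpha|)$. The optimal risk is shown to be asymptotic to $|\log\alpha|+\beta^{-1}\log\log(1/\delta)$. A randomized policy attains it while carrying only $(1+o(1))\log_2(1/\delta)$ bits across skipped observations. The main result is a converse for time-invariant policies, which may use unlimited working memory while they sample. If $\beta|\log\alpha|$ is bounded, then for every fixed $s<1$ the best risk with $s\log_2(1/\delta)$ bits is $\beta^{-1}(\log(1/\delta))^{1+o(1)}$. A policy that carries no memory already achieves this rate.
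\end{abstract}

\section{Introduction}

In quickest change detection (QCD), the law of a data stream changes at an unknown time, and an alarm should follow soon after the change and rarely before it. When both laws are known, the CUSUM rule minimizes the worst-case delay of \citet{lorden} under a false alarm constraint \citep{moustakides}. When the post-change law is unknown, generalized likelihood ratio and mixture rules adapt to it \citep{lorden,lai}, while robust rules are tuned to a least favorable law (LFL) \citep{uvm}.

If observations are costly, a detector can alternate between bursts of sampling and idle periods. This idea appears in the dynamic sampling schemes of \citet{assaf} and \citet{yakir}. In discrete time, \citet{bv13} showed that any fixed fraction of the pre-change data can be skipped with no first-order loss in delay. \citet{bv15} treated composite alternatives by letting an LFL control the sampling and a generalized likelihood ratio raise the alarm. \citet{hou} use the LFL for both tasks, and prove that the resulting RDE-CUSUM algorithm is asymptotically minimax. \citet{lubenia} take the LFL approach with several experiments.

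These guarantees keep the duty cycle $\beta$ and the post-change family fixed. For a fixed Bernoulli alternative, and with somewhat different constraints, \citet{cao} showed that a shrinking duty cycle forces an additional delay of about $1/\beta$. This leaves open what skipping costs when one policy must serve changes of very different sizes.

RDE-CUSUM raises a second question. It is simple because it discards all its data whenever it starts to skip, so a sensor running it keeps only a wake-up timer while asleep. How much could be gained by remembering something, and how much must be remembered?

In this paper we answer these questions for the Gaussian family of \citet{hou}, with shifts $\theta\in[\delta,1]$. The risk $R$ of a policy is the supremum over $\theta$ of its delay times $\theta^2/2$. Put $\ell=\log(1/\delta)$. In the limit of Assumption~\ref{ass} below, and when $\beta|\log\alpha|$ is bounded, the results are as follows.
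\begin{center}
\begin{tabular}{ll}
\hline
Class of policies & Smallest value of $\beta R$\\
\hline
RDE-CUSUM sampling, any stopping rule & at least $(1-o(1))/(\sqrt{2\pi}\,\delta)$\\
Time-invariant, $s\log_2(1/\delta)$ bits, fixed $0\le s<1$ & between $c\,\ell/\log\ell$ and $C\ell$\\
Time-invariant, $s\log_2(1/\delta)$ bits, fixed $s>1$ & $(1+o(1))\log\ell$\\
All policies & $(1+o(1))\log\ell$\\
\hline
\end{tabular}
\end{center}

Inference with finite memory goes back at least to \citet{hellman}; see the survey of \citet{berg}. Two ideas from that literature are close to our proof. \citet{bgw} add up information over time scales to bound the memory needed for the coin problem. \citet{wu} compare the Fisher information of a memory state with its entropy in streaming mean estimation. In those models memory is limited after every sample. Here a policy chooses when to compress its data, and it may process arbitrarily long bursts exactly. A single state therefore suffices to detect every shift, and the question is what that costs in delay. To our knowledge, no earlier work determines the memory that sampling control requires.

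The contributions are the following.
\begin{enumerate}
\item We find the optimal risk over all policies, including the constant in the cost of skipping. See Theorems~\ref{thm:lower} and~\ref{thm:upper}. The iterated logarithm is a relative of the one found by \citet{farrell} in sequential testing.
\item We give an algorithm that attains this risk and keeps $(1+o(1))\log_2(1/\delta)$ bits while it skips. See Section~\ref{sec:alg}.
\item We prove that every time-invariant policy with $\beta R=o(\ell/\log\ell)$ must keep $(1-o(1))\log_2(1/\delta)$ bits. This is the main result. See Theorems~\ref{thm:memory} and~\ref{thm:threshold}.
\item We bound the risk of RDE-CUSUM sampling from below, and that of a simple policy without memory from above. See Section~\ref{sec:examples}.
\end{enumerate}

\section{Problem Formulation}

The variables $X_1,X_2,\dots$ are independent, with
\[
X_n\sim\begin{cases}\cN(0,1),&n<\nu,\\ \cN(\theta,1),&n\ge\nu,\end{cases}
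\qquad \theta\in[\delta,1].
\]
The LFL of this family is $\cN(\delta,1)$. We write $I_\theta=\theta^2/2$ for the Kullback--Leibler divergence and $\E_k^\theta$ for expectation when $\nu=k$. The symbols $\Prob$ and $\E$ refer to the case of no change. Logarithms are natural unless a base is shown.

Let $M_n=1$ if $X_n$ is sampled and $M_n=0$ if it is skipped. Policies may randomize, using independent uniform variables $U_0,U_1,\dots$. The information $\mathscr I_n$ consists of $U_0,\dots,U_n$, the indicators $M_1,\dots,M_n$, and the values sampled up to time $n$. A policy $\Psi$ chooses $M_{n+1}$ as a function of $\mathscr I_n$ and raises its alarm at a stopping time $\tau$. Its delay and its risk are
\[
\wadd^\theta(\Psi)=\sup_{k\ge1}\operatorname*{ess\,sup}\E_k^\theta[(\tau-k+1)^+\mid\mathscr I_{k-1}],
\qquad
R(\Psi)=\sup_{\delta\le\theta\le1}I_\theta\,\wadd^\theta(\Psi).
\]
The criterion of \citet{hou} has no weight $I_\theta$, so it is governed by the smallest shift. With the weight, $R\sim|\log\alpha|$ means first-order optimality at all shifts simultaneously.

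Let $N=\sum_{n\le\tau}M_n$ and $D=\tau-N$ count the sampled and the skipped slots. We call $\Psi$ \emph{feasible} if
\begin{equation}\label{eq:feasible}
1/\alpha\le\E\tau<\infty\qquad\text{and}\qquad \E N\le\beta\,\E\tau .
\end{equation}
By Lorden's lower bound, $\E\tau$ is finite whenever the risk is. The ratio $\E N/\E\tau$ is the long-run fraction of slots sampled if the policy is restarted after each false alarm. It differs from the duty cycle of \citet{hou}, which is a limit as $k\to\infty$ conditional on $\tau\ge k$. That limit does not count the samples taken in any fixed initial period, even one much longer than $1/\alpha$, so it does not suit a lower bound on the cost of skipping.

Every feasible policy satisfies
\begin{equation}\label{eq:idle}
\E D\ge(1-\beta)/\alpha,\qquad \E D\ge(1-\beta)\,\E N/\beta .
\end{equation}
Also, a change cannot affect a policy before its next sample. Taking $\theta=1$ therefore gives
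\begin{equation}\label{eq:nap}
\E[\text{slots skipped after time $n$ before the next sample or the alarm}\mid\mathscr I_n]\le2R(\Psi).
\end{equation}

\begin{definition}[$S$-state policy]\label{def:state}
An $S$-state policy runs in cycles. Each cycle starts in one of $S$ states, and the first state may be random. A cycle begins with a \emph{burst} of zero or more consecutive samples, whose length is chosen sequentially. At the end of the burst the policy either raises the alarm, or chooses the next state and a number $T\ge1$ of slots to skip, called a \emph{nap}. All decisions in a cycle are functions of its starting state, its own samples, and fresh randomization.
\end{definition}

Such a policy carries $\log_2S$ bits across a nap. Computation within a burst is unrestricted, and the nap timer is free. The policy is time-invariant: it has no calendar clock, which would let it store data in its wake-up times. RDE-CUSUM is a one-state policy. We write $R^*$ for the infimum of the risk over all feasible policies, and $R^*(S)$ for the infimum over feasible policies with at most $S$ states.

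\begin{assumption}\label{ass}
All limits are taken along a sequence with $\alpha,\beta,\delta\to0$ and
\[
\ell+\log(1/\beta)=o(|\log\alpha|),\qquad\text{where }\ell=\log(1/\delta).
\]
\end{assumption}
For example, one may take $|\log\alpha|=1/\beta=\ell^2$.

\section{Algorithm for QCD with Sampling Control and Small Memory}\label{sec:alg}

A natural way to serve all shifts is to run a CUSUM statistic for each point of a geometric grid, and to nap only when all of them are small. Our algorithm compresses these statistics in two ways. They share one running sum, and each sees only a coarse rounding of it. Their drifts come from random decrements, in the spirit of \citet{morris}, so no sample counter is needed. Most of the resulting statistics are exactly zero.

Fix $0<\varepsilon\le1/10$ and put $u=\lceil\sqrt{\log\ell}\,\rceil$. Let $j=0,\dots,J-1$ index the numbers $\delta(1+\varepsilon)^j$ that are at most one, so $J=O(\ell/\varepsilon)$. Let $d_j$ be the power of two with $u\le d_j\delta(1+\varepsilon)^j<2u$, and set
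\[
m_j=\lfloor d_j\delta(1+\varepsilon)^j\rfloor,\qquad\theta_j=m_j/d_j,\qquad\lambda_j=(1+\varepsilon)\theta_j^2/(2\varepsilon).
\]
Every $d_j$ divides $d_0$, and $d_0<2u/\delta$. Once $u\ge1/\varepsilon$, each $\theta\in[\delta,1]$ has an index $j$ with
\begin{equation}\label{eq:grid}
(1-2\varepsilon)\theta\le\theta_j\le\theta .
\end{equation}
The thresholds and the nap length are
\[
A=\log\frac{2J}{\varepsilon\alpha},\qquad h=u+\log\frac J\varepsilon,\qquad T=\Big\lceil\frac1{(1-4\varepsilon)\beta}\Big\rceil .
\]

\begin{algorithm}[Sparse Multiscale CUSUM, or SM-CUSUM]
Start with $\Sigma$ uniform on $\{0,\dots,d_0-1\}$ and with $W^j=0$ for all $j$. After each sample $X$, do the following.
\begin{enumerate}
\item Statistic update. Draw $U$ uniform on $[0,1]$ and put $\xi=\lfloor X/\varepsilon+U\rfloor$. Draw independent $\pi^j\sim\mathrm{Poisson}(\lambda_j)$ and set
\[
W^j\leftarrow\Big(W^j+m_j\big(\lfloor(\Sigma+\xi)/d_j\rfloor-\lfloor\Sigma/d_j\rfloor\big)-\pi^j\Big)^+ .
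\]
Then set $\Sigma\leftarrow(\Sigma+\xi)\bmod d_0$.
\item Alarm rule. Stop if, for some $j$, the sum of $\theta_jX_i-\theta_j^2/2$ over some final segment of the current burst is at least $A$.
\item Random stop. Independently of everything else, stop with probability $\alpha/2$.
\item Sampling control. If $\varepsilon W^j<h$ for all $j$, and at most $Ju^{-1/4}$ of the $W^j$ are nonzero, end the burst and skip $T$ slots. Otherwise sample the next slot.
\end{enumerate}
\end{algorithm}

Only $\Sigma$ and the sparse vector $(W^j)$ are kept during a nap. The random stop serves to shorten the duty cycle calculation.

\section{Asymptotic Optimality and the Memory Threshold}

We begin with a lower bound that places no restriction on memory.

\begin{theorem}[Lower bound for all policies]\label{thm:lower}
Under Assumption~\ref{ass},
\[
R^*\ge(1-o(1))\Big(|\log\alpha|+\frac{\log\ell}{\beta}\Big).
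\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{theorem}[Performance of SM-CUSUM]\label{thm:upper}
Under Assumption~\ref{ass}, let $\varepsilon\to0$ sufficiently slowly. Then SM-CUSUM is eventually a feasible $S$-state policy, with
\[
\log S\le(1+o(1))\ell,\qquad R\le(1+o(1))\Big(|\log\alpha|+\frac{\log\ell}{\beta}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Thus $R^*\sim|\log\alpha|$ if and only if $\beta|\log\alpha|/\log\ell\to\infty$. The next theorem shows that the memory used by SM-CUSUM is needed even for a far larger cost of skipping than $\log\ell/\beta$.

\begin{theorem}[Memory lower bound]\label{thm:memory}
Under Assumption~\ref{ass}, any sequence of feasible $S$-state policies with $\beta R=o(\ell/\log\ell)$ satisfies
\[
\log S\ge(1-o(1))\ell .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:memory}.\end{proof}

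The idea is that the sampling budget limits the total Fisher information that the policy can discard. At most time scales it therefore discards almost none. To detect the shift that matches such a scale, its state must track a nondegenerate martingale across that scale. This takes half a bit for each doubling of time, and there are $2\log_2(1/\delta)$ doublings.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let Assumption~\ref{ass} hold, and fix $s\ge0$.
\begin{enumerate}
\item If $s>1$, then $R^*(\delta^{-s})\sim R^*\sim|\log\alpha|+\beta^{-1}\log\ell$.
\item If $s<1$, there are constants $c,C>0$ such that, eventually,
\[
\frac{c\,\ell}{\beta\log\ell}\le R^*(\delta^{-s})\le R^*(1)\le C\Big(|\log\alpha|+\frac\ell\beta\Big).
\]
\end{enumerate}
In particular, if $\beta|\log\alpha|$ is bounded, then $\beta R^*(\delta^{-s})$ equals $\ell^{1+o(1)}$ for $s<1$ and $(1+o(1))\log\ell$ for $s>1$.
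\end{theorem}
\begin{proof}
Part 1 follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. If the first inequality of part 2 failed for every $c$, a subsequence would contradict Theorem~\ref{thm:memory}. The last inequality is proved in Example~\ref{ex:one}.
\end{proof}

\section{Examples of Sampling Rules without Memory}\label{sec:examples}

Assumption~\ref{ass} is in force in both examples.

\begin{example}[Sampling controlled by the LFL]
In RDE-CUSUM, a burst lasts until the sum of $\delta X_i-\delta^2/2$ over the burst becomes negative. We show that every feasible policy with these bursts has
\[
R\ge\frac{1-o(1)}{\sqrt{2\pi}\,\beta\delta},
\]
whatever its nap lengths and its stopping rule. This also covers the rule of \citet{bv15}.

We may assume $R\le1/(\beta\delta)$. Let $\lambda$ be the length of a burst that is not cut short by the alarm. Wald's identity gives
\[
I_\delta\,\E\lambda\ge\E(\delta X_1-\delta^2/2)^-\ge\delta/\sqrt{2\pi}.
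\]
Also $\Prob(\lambda>n)\le e^{-n\delta^2/8}$, so $\E\lambda^2=O(\delta^{-4})=\alpha^{-o(1)}$.

Let $K$ be the number of bursts begun. By \eqref{eq:nap}, $\E D\le2R\,\E K$, and so $\E K\ge\alpha^{-1+o(1)}$ by \eqref{eq:idle}. Only the last burst can be cut short, and its full length has mean at most $(\E K\,\E\lambda^2)^{1/2}$. Wald's identity now gives $\E N\ge(1-o(1))\E K\,\E\lambda$. By \eqref{eq:idle}, $2R\ge(1-o(1))\E\lambda/\beta$, which is the claim.
\end{example}

\begin{example}[One state and a logarithmic cost]\label{ex:one}
We divide the budget equally among dyadic scales. This is a familiar device in the search for a biased coin with an unknown gap \citep{jamieson}.

Each cycle draws a level $j\in\{0,\dots,\lceil\log_2(1/\delta)\rceil\}$ with probability proportional to $4^{-j}$, and runs stages $i=j,j+1,\dots$. Stage $i$ takes $4^i$ new samples and is passed if their sum exceeds $2^{i+1}$. The first failure starts a nap of length $\lceil C_0\ell/\beta\rceil$. The alarm is raised by step 2 of SM-CUSUM, with $\varepsilon=1/10$.

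First suppress the alarm, and let the samples have mean $\theta\ge0$. With $\Phi$ the standard normal distribution function, the probability $r_i$ that stage $i$ is run satisfies
\[
r_i\le4^{-i}+r_{i-1}\Phi(2^{i-1}\theta-2),
\]
and the term $4^{-i}$ is absent above the top level. Since $\Phi(-3/2)<1/8$, we get $r_i\le2\cdot4^{-i}$ while $2^i\theta\le1$, and $r_i=O(\theta^2)$ afterwards.

For $\theta=0$, the mean burst length is thus $\sum_i4^ir_i=O(\ell)$. Lemma~\ref{lem:alarm}(i) gives $\E N\ge1/\alpha$, so a cycle ends in an alarm with probability $O(\ell\alpha)\to0$. The policy is therefore feasible if $C_0$ is large.

For $\theta\in[\delta,1]$, the level with $1\le2^j\theta<2$ shows that a burst never fails with probability $q\ge c\,\theta^2$, for an absolute constant $c>0$. The expectation of the burst length on the event of failure is at most $\sum_i2\cdot4^ir_i\Phi(2-2^i\theta)=O(\ell)$. By Lemma~\ref{lem:alarm}(ii) with $\sigma=0$, a burst in progress at the change ends or raises the alarm after $O(A/\theta^2)$ samples on average. Apply the lemma again from the next cycle, where $\sigma$ has mean $O(\ell/q)$. The mean number of naps is at most $1/q$. Hence $R=O(|\log\alpha|+\ell/\beta)$.
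\end{example}

\section{Conclusion}

For Gaussian shifts in $[\delta,1]$, under \eqref{eq:feasible} and Assumption~\ref{ass}, skipping adds $\beta^{-1}\log\log(1/\delta)$ to the optimal risk, to first order. When $\beta|\log\alpha|$ is bounded, a time-invariant policy can reach this optimum if it keeps slightly more than $\log_2(1/\delta)$ bits while asleep. Any fixed smaller fraction of that memory improves on a policy with no memory by a factor of at most $O(\log\log(1/\delta))$. We have not determined whether this last factor can be replaced by a constant. The behavior inside the window $S=\delta^{-1+o(1)}$ and the extension to other families also remain open.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We place the change just after a sample and sum over samples, as \citet{cao} does for a fixed alternative. We then average over many shifts.

Take a feasible policy and fix $0<\varepsilon<1/4$. We may assume $R\le|\log\alpha|+\log\ell/\beta$, so $R=\alpha^{-o(1)}$. Regard the sampled values as read in order from a sequence $Y_1,Y_2,\dots$ that is independent of the randomization. Let $a_n$ be the number of slots skipped between sample $n$ and the next sample or the alarm. Here $a_0$ refers to the start, and $a_n=0$ for $n>N$. Put $K=\E N+1$. By \eqref{eq:nap}, $\E\tau\le(2R+1)K$. Together with \eqref{eq:idle}, this gives
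\begin{equation}\label{eq:K}
K\ge\alpha^{-1+o(1)},\qquad\E\sum_na_n\ge(1-o(1))K/\beta .
\end{equation}

Let $\Prob^{i,\theta}$ give mean $\theta$ to $Y_{i+1},Y_{i+2},\dots$, and let $L_{i,n}(\theta)=\prod_{i<r\le n}e^{\theta Y_r-\theta^2/2}$. A change in the slot after sample $i$ shows that
\[
\E^{i,\theta}\Big[(N-i)^++\sum_{n\ge i}a_n\Big]\le\wadd^\theta\,\Prob(N\ge i).
\]
Summing over $i\ge0$ and changing measure, we obtain
\begin{equation}\label{eq:master}
RK\ge I_\theta\sum_i\E^{i,\theta}(N-i)^++\E\sum_na_n\,I_\theta\sum_{i\le n}L_{i,n}(\theta).
\end{equation}

\paragraph{The first term.} We use the change of measure of \citet{lai}. Let $m=\lfloor(1-2\varepsilon)|\log\alpha|/I_\theta\rfloor$, so $m=\alpha^{-o(1)}$. By Chebyshev's inequality, $\Prob^{i,\theta}(L_{i,i+m}>\alpha^{\varepsilon-1})=o(1)$ uniformly in $\theta$. This event is independent of $\{N\ge i\}$. Hence
\[
\sum_i\Prob^{i,\theta}(i\le N<i+m)\le\alpha^{\varepsilon-1}\sum_i\Prob(i\le N<i+m)+o(K)\le m\alpha^{\varepsilon-1}+o(K)=o(K).
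\]
The first term of \eqref{eq:master} is therefore at least $(1-2\varepsilon-o(1))K|\log\alpha|$. If $\beta R>\log^2\ell$, then $\log\ell/\beta=o(R)$ and this bound suffices. Assume from now on that $\beta R\le\log^2\ell$.

\paragraph{The second term.} In this appendix only, set $J=\lfloor\ell/\log\ell\rfloor$ and $\theta_j=J^{-j}\in[\delta,1]$ for $1\le j\le J$. Let $m_0=0$ and $m_j=\lfloor(1-2\varepsilon)(\log J)/I_{\theta_j}\rfloor$. Fix $n\ge m_J$, write $n_j=n-m_j$, and define
\[
\xi_j=I_{\theta_j}\sum_{n_j\le i<n_{j-1}}L_{i,n_{j-1}}(\theta_j)\,\mathbf 1\{L_{i,n_{j-1}}(\theta_j)\le J^{1-\varepsilon}\}.
\]
The $\xi_j$ use disjoint samples, so they are independent, and $0\le\xi_j\le J^{1-\varepsilon}\log J$. A change of measure and Chebyshev's inequality give $\E\xi_j=(1-2\varepsilon-o(1))\log J$, uniformly in $j$. The average of the $\xi_j$ has variance at most $J^{-\varepsilon}\log^2J$. It therefore exceeds $(1-3\varepsilon)\log J$ with probability $1-O(J^{-\varepsilon})$.

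Each factor $L_{n_{j-1},n}(\theta_j)$ has mean one and variance $O(J^{-2}\log J)$. All $J$ factors thus exceed $1-\varepsilon$ with probability $1-O(J^{-1}\log J)$. It follows that
\[
\frac1J\sum_jI_{\theta_j}\sum_{i\le n}L_{i,n}(\theta_j)\ge(1-4\varepsilon)\log J
\]
outside an event $\mathcal B_n$ that has probability $O(J^{-\varepsilon})$ and depends only on $Y_{n-m_J+1},\dots,Y_n$. For $n<m_J$, let $\mathcal B_n$ be the whole space.

The event $\mathcal B_n$ is independent of $\{N>n-m_J\}$. So \eqref{eq:nap} gives
\[
\E\sum_na_n\mathbf 1_{\mathcal B_n}\le2R\big(m_J+O(J^{-\varepsilon})K\big)=o(K/\beta).
\]
Average \eqref{eq:master} over the $\theta_j$, and use \eqref{eq:K} and $\log J\sim\log\ell$. This yields $R\ge(1-4\varepsilon-o(1))(|\log\alpha|+\log\ell/\beta)$. Since $\varepsilon$ is arbitrary, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

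We keep $\varepsilon$ fixed until the end, and constants may depend on it. The \emph{free run} of a policy is its run with all stopping suppressed. We use Ville's inequality in the following form. If a random walk $Z_r$, started at zero, has $\E e^{tZ_1}\le e^{-\gamma}$ with $\gamma\ge0$, then
\begin{equation}\label{eq:ville}
\Prob(tZ_r\ge x\text{ for some }r\ge r_0)\le e^{-x-\gamma r_0}.
\end{equation}

Index the free run of SM-CUSUM by samples. Let $\Sigma_n$ be the running sum without reduction modulo $d_0$, and let $\Pi^j_n$ be the sum of the first $n$ Poisson variables for index $j$. Define
\[
Z^j_n=\varepsilon(\theta_j\Sigma_n-\Pi_n^j),\qquad\hat Z_n^j=\varepsilon\big(m_j\lfloor\Sigma_n/d_j\rfloor-\Pi_n^j\big).
\]
Then $Z^j$ is a random walk, and
\begin{equation}\label{eq:W}
0\le Z_n^j-\hat Z_n^j<u,\qquad\varepsilon W_n^j=\max_{0\le i\le n}(\hat Z_n^j-\hat Z_i^j).
\end{equation}
The rounding is unbiased. By Hoeffding's lemma, if the samples have mean $\theta$, then an increment $\Delta Z^j$ has log moment generating function at $t$ at most
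\[
t\theta_j\theta+\tfrac12t^2\theta_j^2(1+\varepsilon^2/4)+\lambda_j(e^{-t\varepsilon}-1).
\]
Substituting $t=1$, $t=1/2$ and $t=-\varepsilon$ gives
\begin{equation}\label{eq:mgf}
\E e^{\Delta Z^j}\le1,\qquad\E e^{\Delta Z^j/2}\le e^{-\theta_j^2/8},\qquad\E_1^\theta e^{-\varepsilon\Delta Z^j}\le e^{-\varepsilon(1-5\varepsilon)I_\theta},
\end{equation}
the last under \eqref{eq:grid}. The same three bounds hold for the increment $\theta_jX-\theta_j^2/2$.

\begin{lemma}\label{lem:alarm}
Consider any policy that uses the alarm rule in step 2 of SM-CUSUM.
\begin{enumerate}
\item[(i)] With no change, the rule fires within the first $n$ samples of the free run with probability at most $\varepsilon\alpha n/2$.
\item[(ii)] Condition on any history, and let all later samples have mean $\theta\in[\delta,1]$. Number these samples $1,2,\dots$. Let $\sigma$ be the last one that is followed by a nap in the free run, with $\sigma=0$ if there is none, and let $\bar\sigma$ be its mean. The mean number of these samples taken until the alarm is at most
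\[
\frac{\bar\sigma}\varepsilon+2+\frac{A+1/\varepsilon}{(1-6\varepsilon)I_\theta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Read the samples backwards from a given one. By \eqref{eq:ville}, the rule fires at that sample with probability at most $Je^{-A}=\varepsilon\alpha/2$. This proves (i).

For (ii), choose $j$ as in \eqref{eq:grid}. Suppose $\sigma\le\varepsilon n$ and there is no alarm by sample $n$. Then, for some $r$ with $(1-\varepsilon)n\le r\le n$, the last $r$ samples have log-likelihood ratio below $A$. By \eqref{eq:ville} and \eqref{eq:mgf}, the probability of no alarm by sample $n$ is at most the probability that $\sigma>\varepsilon n$, plus $\min\{1,e^{\varepsilon A-\varepsilon(1-6\varepsilon)I_\theta n}\}$. Sum over $n\ge0$.
\end{proof}

\paragraph{Most samples are followed by a nap.} Suppose there is no change. By \eqref{eq:ville}--\eqref{eq:mgf}, $\Prob(\varepsilon W_n^j\ge h)\le e^{u-h}=\varepsilon/J$.

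We next bound $\Prob(W_n^j\ne0)$. On this event $\hat Z_i^j<\hat Z_n^j$ for some $i<n$. Let $r=\lceil16u/\theta_j^2\rceil$. If $i\le n-r$, then $Z_n^j-Z_i^j>-u$. By \eqref{eq:ville} with $t=1/2$, such an $i$ exists with probability at most $e^{-u}$. If $i>n-r$, then $\lfloor\Sigma_i/d_j\rfloor<\lfloor\Sigma_n/d_j\rfloor$, so
\[
\Sigma_n\bmod d_j<\max_{(n-r)^+\le i\le n}(\Sigma_n-\Sigma_i).
\]
The left side is uniform and independent of the increments, because $\Sigma_0$ is uniform. The right side has mean $O(\sqrt r)$ by Doob's inequality. This case thus has probability $O(\sqrt r/d_j)=O(\sqrt u/m_j)=O(u^{-1/2})$.

By Markov's inequality, more than $Ju^{-1/4}$ counters are nonzero with probability $O(u^{-1/4})$. Eventually, then, the condition in step 4 fails at each sample of the free run with probability at most $2\varepsilon$.

\paragraph{Feasibility.} The random stop occurs after a geometric number of samples with mean $g=2/\alpha$, independently of the free run. By Lemma~\ref{lem:alarm}(i),
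\[
g\ge\E N\ge\sum_{n\ge0}(1-1/g)^n(1-\varepsilon n/g)\ge(1-\varepsilon)g\ge1/\alpha .
\]
The mean number of naps is at least $\E N-1-2\varepsilon g$, which is eventually at least $(1-4\varepsilon)g$. Hence $\E D\ge g/\beta\ge\E N/\beta$, and \eqref{eq:feasible} holds.

\paragraph{Delay.} Condition on any history with $n$ samples before the change, and choose $j$ as in \eqref{eq:grid}. By \eqref{eq:W}, a nap after the $i$th post-change sample requires $Z_{n+i}^j-Z_n^j<h+u$. By \eqref{eq:ville}, the event $\sigma\ge i$ has probability at most $e^{\varepsilon(h+u)-\varepsilon(1-5\varepsilon)I_\theta i}$. Therefore
\[
I_\theta\bar\sigma\le\frac{h+u+1/\varepsilon}{1-5\varepsilon}=\frac{(1+o(1))\log\ell}{1-5\varepsilon}.
\]
At most $T(1+\sigma)$ slots are skipped after the change. Add the bound of Lemma~\ref{lem:alarm}(ii), and use $A\sim|\log\alpha|$ and $\beta\to0$. This gives
\[
R\le\frac{1+o(1)}{1-9\varepsilon}\Big(|\log\alpha|+\frac{\log\ell}\beta\Big).
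\]

\paragraph{Memory.} At a nap, $\Sigma$ takes one of $d_0<2u/\delta$ values. At most $Ju^{-1/4}$ counters are nonzero, and each is an integer below $h/\varepsilon$. Counting their positions and values gives
\[
\log S\le\ell+\log(2u)+O\big(Ju^{-1/4}(\log u+\log h)\big)=\ell+o(\ell).
\]
A diagonal choice of $\varepsilon\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

We use four standard facts. The first two follow from the inequality of \citet{lenglart}.
\begin{enumerate}
\item[(F1)] The row sums of a nonnegative adapted array tend to zero in probability if the sums of the conditional means do. The converse holds if all terms are at most one.
\item[(F2)] A locally square-integrable martingale $M$ started at zero satisfies $\E\sup|M|\le3\E\langle M\rangle^{1/2}$, where $\langle M\rangle$ is its total predictable quadratic variation. Also, $\sup|M|\to0$ in probability if $\langle M\rangle\to0$ in probability.
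\item[(F3)] Suppose that, in probability, the conditional variances of a martingale difference array have row sums tending to one, and the conditional fourth moments have row sums tending to zero. Then the row sums of the array converge in law to $\cN(0,1)$ \citep[Chapter~3]{hall}.
\item[(F4)] Relative entropy, and hence mutual information, is lower semicontinuous under weak convergence \citep{posner}.
\end{enumerate}

\subsection{Reduction to a stationary chain}

Discard the states that occur with probability zero. By \eqref{eq:nap}, every nap has length $T\le2R$. \emph{Mark} each nap independently with probability $T/(2R)$, and restart the policy afresh after each alarm. A \emph{step} consists of the cycles up to and including the next marked nap. The states $s_t$ at the ends of the steps form a Markov chain on at most $S$ states.

Suppose there is no change, and take a two-sided stationary version of the sequence of steps. We still call its law $\Prob$. Let $\cF_t$ be the history up to the end of step $t$. An alarm is reached almost surely from every state, and the mean number of marks between alarms is $\E D/(2R)$. By the renewal-reward and ergodic theorems and \eqref{eq:idle}, the mean number $\rho$ of samples per step satisfies
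\begin{equation}\label{eq:rho}
\rho\le\frac{2R\beta}{1-\beta}=o(\ell/\log\ell).
\end{equation}
In the same way, the mean number of alarms per step is at most $2R\alpha/(1-\beta)=o(\delta^2)$. Thus
\begin{equation}\label{eq:noalarm}
\Prob(\text{an alarm occurs in steps }1,\dots,w)\to0\qquad\text{uniformly for }w\le\delta^{-2}.
\end{equation}

Let $\Qrob_\theta$ be the law under which all samples after step $0$ have mean $\theta\in[\delta,1]$. From any state, the mean number of marks before the next alarm is then at most $\wadd^\theta/(2R)\le\theta^{-2}$. So
\begin{equation}\label{eq:detect}
\Qrob_\theta(\text{steps $1,\dots,w$ are completed without an alarm})\le\frac1{\theta^2w}.
\end{equation}

\subsection{Four monotone quantities}

Let $N(k)$ and $Z(k)$ be the number and the sum of the samples in steps $1,\dots,k$. Wald's identities give $\E[Z(k)\mid\cF_0]=0$ and $\E Z(k)^2=\rho k$. Put $\Lambda=\lceil\ell^2\rceil$ and define
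\[
x(k)=\E[Z(k)\mid s_0,s_k],\quad F(k)=\frac{\E x(k)^2}k,\quad G(k)=\E\min\Big\{\frac{N(k)}k,\Lambda\Big\},\quad H(k)=H(s_k\mid s_0).
\]
The last is a conditional Shannon entropy. The quantity $F(k)$ plays the role of the Fisher information per step that is retained over $k$ steps.

Divide the steps into \emph{blocks} of length $k$, with block $b$ ending at step $bk$. Call the sequence $(s_{bk})$ the \emph{skeleton}, and write $\E_b=\E[\,\cdot\mid\cF_{(b-1)k}]$. Given the skeleton, the blocks are independent, and the law of each depends only on its two end states.

Let $x_b$ be the conditional mean, given the skeleton, of the sum of the samples in block $b$. The $x_b$ are martingale differences. For $w=Bk$ we have $x(w)=\E[x_1+\dots+x_B\mid s_0,s_w]$, so
\begin{equation}\label{eq:pyth}
\E\big(x_1+\dots+x_B-x(w)\big)^2=w\,(F(k)-F(w)).
\end{equation}
Along powers of two, $F$ is therefore nonincreasing, and $G$ is nondecreasing by concavity. Both lie in $[0,\rho]$. By the Markov property and stationarity, $H$ is nondecreasing, and it lies in $[0,\log S]$.

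Call the first $\Lambda k$ samples of a block \emph{regular}, and any later ones \emph{excess}. Let $y_b$ be the conditional mean, given the skeleton, of the sum of the regular samples in block $b$. Put $v_b=\E_b[y_b^2]/k$, which is a function of $s_{(b-1)k}$. Optional stopping and Jensen's inequality give
\begin{equation}\label{eq:moments}
\E_by_b=0,\qquad\E v_b\le\rho,\qquad\E_by_b^4\le3\Lambda^2k^2 .
\end{equation}
Our fourth quantity is
\[
\Gamma_k(B)=\E\log\Big(\frac1\ell+\frac{v_1+\dots+v_B}B\Big).
\]
By concavity it is nondecreasing as $B$ runs through powers of two. For large $\ell$ it lies in $[-\log\ell,\log\ell]$.

\subsection{Most time scales are stable}

By \eqref{eq:rho}, we can choose integers $L$ with $L/\log\ell\to\infty$ and $(1+\rho)L=o(\ell)$. To each integer $i$ with $0\le i\le2\log_2(1/\delta)$, associate
\[
w=2^i,\qquad k=2^{L\lfloor i/L\rfloor},\qquad B=w/k .
\]
Only $O(\ell\log\ell/L)=o(\ell)$ of these $i$ have $B<\ell^5$. By telescoping, the sum over $i$ of $F(k)-F(w)+G(w)-G(k)$ is at most $2\rho L=o(\ell)$. Likewise, the sum of $\Gamma_k(B)-\Gamma_k(B/2)$ over the $i$ with $B\ge2$ is $O(\ell\log\ell/L)=o(\ell)$.

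Hence there is a set of $(2-o(1))\log_2(1/\delta)$ exponents, which we call \emph{stable}, on which uniformly
\begin{equation}\label{eq:stable}
B\ge\ell^5,\qquad F(k)-F(w)\to0,\qquad G(w)-G(k)\to0,\qquad\Gamma_k(B)-\Gamma_k(B/2)\to0 .
\end{equation}
In the next three lemmas we fix an arbitrary sequence of stable exponents. Sums over $b$ run from $1$ to $B$. Note that $\Lambda^2/B\to0$. Let $\kappa_b$ be the number of excess samples in block $b$, let $\kappa=\sum_b\kappa_b$, and let $\Delta$ be the sum of the values of these samples.

\begin{lemma}[The end states determine the sum]\label{lem:track}
We have $\E\sqrt\kappa=o(\sqrt w)$ and $\E|\sum_by_b-x(w)|=o(\sqrt w)$.
\end{lemma}
\begin{proof}
Let $N_b$ be the number of samples in block $b$. The variable $\min\{N(w),\Lambda w\}-\sum_b\min\{N_b,\Lambda k\}$ is nonnegative and has mean $w(G(w)-G(k))$. It equals $\kappa$ when $N(w)\le\Lambda w$. Otherwise $\sqrt\kappa\le N(w)/\sqrt{\Lambda w}$. Hence
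\[
\E\sqrt\kappa\le\sqrt{w(G(w)-G(k))}+\rho\sqrt{w/\Lambda}=o(\sqrt w).
\]
Whether a sample is excess is known before it is drawn. So (F2) gives $\E|\Delta|=o(\sqrt w)$. Now $\sum_b(x_b-y_b)$ is the conditional mean of $\Delta$ given the skeleton. The second claim follows from \eqref{eq:pyth} and \eqref{eq:stable}.
\end{proof}

\begin{lemma}[Detection forces variance]\label{lem:nondeg}
Let $V=B^{-1}\sum_bv_b$. For every deterministic sequence $c\to0$, we have $\Prob(V\le c)\to0$.
\end{lemma}
\begin{proof}
Suppose that $\Prob(V\le c)\ge p>0$ along a subsequence. Put $\theta=\sqrt{2/(pw)}$, which eventually lies in $[\delta,1]$. Put $\eta=\theta^2\Lambda k=2\Lambda/(pB)$, so that $B\eta^2\to0$. We shift the regular samples first and the excess samples afterwards.

Let $\chi_b=\mathbf 1\{v_1+\dots+v_b\le cB\}$, which is determined by the skeleton before block $b$. If $\chi_b=1$, let $L_b$ be the likelihood ratio, for mean $\theta$ against mean $0$, of the regular samples in block $b$. Otherwise let $L_b=1$. Let $\tilde\Qrob$ have density $\prod_bL_b$ with respect to $\Prob$ on $\cF_w$.

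\emph{The law of the skeleton barely changes.} Its density is $\prod_b\bar L_b$, where $\bar L_b$ is the conditional mean of $L_b$ given the skeleton. For a standard Gaussian walk $Z_n$, the martingale $e^{\theta Z_n-\theta^2n/2}-1-\theta Z_n$ has second moment $e^\eta-1-\eta\le\eta^2$ at $n=\Lambda k$. Optional stopping and Jensen's inequality therefore give
\[
\bar L_b-1=\chi_b(\theta y_b+r_b),\qquad\E_br_b^2\le\eta^2 .
\]
It follows that, almost surely,
\[
\sum_b\E_b(\bar L_b-1)^2\le2\theta^2kcB+2B\eta^2=4c/p+2B\eta^2 .
\]
The right side is deterministic and tends to zero. Since $\E_b\bar L_b=1$, the partial products of $\bar L_b^2\exp\{-\E_b(\bar L_b-1)^2\}$ form a supermartingale. Thus $\E(\prod_b\bar L_b)^2\le1+o(1)$. The laws of $(s_0,s_k,\dots,s_w)$ under $\Prob$ and $\tilde\Qrob$ are therefore at total variation distance $o(1)$.

\emph{Alarms and excess samples remain negligible.} Let
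\[
\zeta_b=\min\big\{1,\ \theta^2\kappa_b+\mathbf 1\{\text{an alarm occurs in block }b\}\big\}.
\]
By \eqref{eq:noalarm} and Lemma~\ref{lem:track}, $\sum_b\zeta_b\to0$ in $\Prob$-probability. By (F1), the same holds for $\sum_b\E_b\zeta_b$. This last sum is a function of the skeleton, so it also tends to zero in $\tilde\Qrob$-probability. The conditional mean of $\zeta_b$ under $\tilde\Qrob$ is
\[
\E_b[L_b\zeta_b]\le2\E_b\zeta_b+\E_b(L_b-1)^4\le2\E_b\zeta_b+O(\eta^2).
\]
Here we used optional stopping and $e^{6\eta}-4e^{3\eta}+6e^\eta-3=O(\eta^2)$. By (F1) again, $\sum_b\zeta_b\to0$ in $\tilde\Qrob$-probability. Consequently $\theta^2\kappa\to0$ in $\tilde\Qrob$-probability, and the event
\[
\mathcal A=\{\text{steps $1,\dots,w$ are completed without an alarm, and }V\le c\}
\]
has $\tilde\Qrob(\mathcal A)\ge p-o(1)$.

\emph{The full shift is missed too often.} On $\mathcal A$ all $\chi_b$ equal one. The density of $\Qrob_\theta$ with respect to $\tilde\Qrob$ there is $\exp(\theta\Delta-\theta^2\kappa/2)$. Under $\tilde\Qrob$ the excess samples are still standard Gaussian, so this expression tends to one in probability by (F2). Hence $\Qrob_\theta(\mathcal A)\ge p-o(1)$. But \eqref{eq:detect} gives $\Qrob_\theta(\mathcal A)\le p/2$, a contradiction.
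\end{proof}

\begin{lemma}[Half a bit per doubling]\label{lem:half}
We have $\liminf\,\big(H(w)-H(w/2)\big)\ge\tfrac12\log2$.
\end{lemma}
\begin{proof}
For $a=0,1,2$, let $V_a$ be $1/\ell$ plus the average of $v_b$ over $(a-1)B/2<b\le aB/2$. Then $V_0$ is $\cF_0$-measurable. By stationarity, for $a=0,1$,
\[
\Gamma_k(B)-\Gamma_k(B/2)=\E\log\frac{V_a+V_{a+1}}{2\sqrt{V_aV_{a+1}}}=\E\log\cosh\Big(\frac12\log\frac{V_{a+1}}{V_a}\Big).
\]
By \eqref{eq:stable}, $V_1/V_0$ and $V_2/V_0$ tend to one in probability. Since $(V_1+V_2)/2=V+1/\ell$, Lemma~\ref{lem:nondeg} shows that $1/V_0$ is bounded in probability. Define
\[
\xi_1=\frac{\sum_{b\le B/2}y_b}{\sqrt{wV_0/2}},\qquad\xi_2=\frac{\sum_{b>B/2}y_b}{\sqrt{wV_0/2}},\qquad\xi=\frac{x(w)}{\sqrt{wV_0/2}} .
\]
The following three statements hold in probability.
\begin{enumerate}
\item[(a)] For $a=1,2$, the conditional variances of the terms of $\xi_a$ sum to $(V_a-1/\ell)/V_0\to1$.
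\item[(b)] By \eqref{eq:moments}, the conditional fourth moments sum to at most $12\Lambda^2/(BV_0^2)\to0$.
\item[(c)] By Lemma~\ref{lem:track}, $\xi-\xi_1-\xi_2\to0$.
\end{enumerate}

By Markov's inequality, there are events in $\cF_0$, with probability tending to one, on which (a)--(c) hold uniformly in conditional probability given $\cF_0$. Take any sequence of histories in these events. By (F3) and the Cram\'er--Wold device, the conditional law of $(\xi_1,\xi)$ converges weakly to that of $(g_1,g_1+g_2)$, where $g_1,g_2$ are independent standard Gaussians. The mutual information of this pair is $\frac12\log2$. Mutual information is nonnegative on the remaining histories, so (F4) gives
\[
\liminf I(\xi_1;\xi\mid\cF_0)\ge\tfrac12\log2 .
\]

Finally, $\xi_1$ is $\cF_{w/2}$-measurable, and given $\cF_0$ the variable $\xi$ is a function of $s_w$. Data processing, the Markov property and stationarity give
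\[
I(\xi_1;\xi\mid\cF_0)\le H(s_w\mid\cF_0)-H(s_w\mid\cF_{w/2})=H(w)-H(w/2).\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

Lemma~\ref{lem:half} holds for every sequence of stable exponents, so it holds uniformly over them. The increments of $H$ at the other exponents are nonnegative. Therefore
\[
\log S\ge\sum_{i\text{ stable}}\big(H(2^i)-H(2^{i-1})\big)\ge(2-o(1))\log_2(1/\delta)\cdot\big(\tfrac12\log2-o(1)\big)=(1-o(1))\ell .
\]
This proves Theorem~\ref{thm:memory}. \qed

\end{document}
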